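# Exact zeros in a modified Dai–Yuan projection method: finite termination and a relaxation threshold for support identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the published tests of the modified Dai–Yuan method (MDYA) whose solution is the vertex of the orthant, the residual becomes exactly zero either after one iteration or not at all. This paper asks when such a hyperplane projection method creates zero entries, and when it keeps them.

Suppose that the componentwise slopes of the map, multiplied by the initial step $\vartheta$, lie in a compact subinterval of $(1/\phi,1)$, where $\phi$ is the relaxation factor. From starts near the vertex, the method without memory then terminates within $n$ iterations. MDYA with a large shift parameter terminates at its first iteration or never.

For monotone min-map equations with a nondegenerate solution, as in sparse recovery, MDYA started near the solution cannot keep any initially spurious entry at zero for two consecutive iterations. Without memory, and under an explicit bound on $\vartheta$, the support is identified from every start if $\phi>1/\vartheta+(1-\lambda)/(1-\vartheta)$, where $\lambda$ is the least eigenvalue of the Jacobian at the solution. This threshold is sharp for each problem whose active block does not have the eigenvalue 1: below it, apart from at most two values of $\phi$, some runs have no zero entry at any iteration. Clipping the memory entrywise restores both positive results when the shift parameter is large.

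*Keywords:* Monotone equations, Dai–Yuan method, Over-relaxation, Finite termination, Support identification

## 1. Introduction

We consider the constrained system

$$F(x)=0,\qquad x\in C=\mathbb R^n_+, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(x)-F(y))^T(x-y)\ge0,\qquad x,y\in\mathbb R^n. \tag{2}$$

Large systems of this kind are often solved by the hyperplane technique of Solodov and Svaiter [2], which Wang et al. [3] adapted to convex constraints. A line search produces a hyperplane that separates the iterate from the solutions. The iterate is moved towards or across this hyperplane and then projected onto $C$. With $F_k=F(x_k)$, a common choice of direction is

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\beta_kd_k. \tag{3}$$

Liu and Feng [5] based $\beta_k$ on the formula of Dai and Yuan [4]. Halilu et al. [1] obtained MDYA by combining that formula with a restart test and a parameter derived from singular values. Hamiss et al. [6] recently proposed spectral variants. Both [1] and [6] over-relax the hyperplane step and apply the method to sparse recovery.

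Tables 1 and 2 of [1] contain a pattern that is not discussed there. In 54 runs the solution is $0$. MDYA ends 39 of them with residual exactly zero, always after one iteration. The other 15 take between 5 and 17 iterations and end with a nonzero residual. A competing method in the same tables reaches zero as late as iteration 22. This suggests a question: *when does the method create exact zero entries, and when does it keep them?* In sparse recovery, this amounts to asking whether the iterates ever become and remain sparse.

The results known to us do not answer it. Burke and Moré [7] proved identification of active constraints when $-F(x^*)$ lies in the relative interior of the normal cone. Al-Homidan et al. [8] studied finite termination at weakly sharp solutions. Both hypotheses fail at an isolated boundary solution of (1), because $F(x^*)=0$. Facchinei et al. [9] estimated the active set in degenerate problems, but their estimate does not place the iterates on the active face.

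Finite termination through over-relaxation goes back to Motzkin and Schoenberg [10]. Their theorem and its later developments [11, 12] use a target set with interior points. Finally, Hale et al. [13] proved finite support identification for the shrinkage iteration, and Liang et al. [14] showed that inertial terms preserve this property. We shall see that the memory term in (3) destroys it.

The contributions are as follows.

- We show that, under a sign condition on $F$, the memory of MDYA makes a vanished entry positive again at the next iteration (Lemma 3).
- For a class of problems solved at the vertex, we give a sharp condition for local $n$-step termination without memory. For a large shift parameter, we prove that MDYA terminates at once or never (Theorems 1 and 2).
- For nondegenerate monotone min-map equations, we show that MDYA started near the solution with a spurious entry does not identify the support, unless it lands on the solution itself (Theorem 3).
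- For the same equations, under a bound on the initial step, we determine the relaxation threshold for identification without memory (Theorem 4).
- We give a clipped Dai–Yuan direction that has both finite properties when its shift parameter is large.

Section 2 describes the methods. Section 3 contains the theorems and their proofs. Section 4 applies them to the two problem families of [1], and Section 5 concludes.

## 2. Motivation and algorithm

Norms are Euclidean, vector inequalities are entrywise, and arithmetic is exact. Let $\psi_k$ be the point accepted by the line search, and let $r>1$ be the shift parameter. Put

$$w_k=F(\psi_k)-F_k+r\|F_{k+1}\|\frac{d_k}{\|d_k\|},\qquad \Gamma_k=\frac{F_{k+1}^Td_k}{d_k^Tw_k},\qquad t_k=\frac{(F_{k+1}^Td_k)^2}{\|F_{k+1}\|^2\|d_k\|^2}.$$

Let $t_k^*=t_k$ if $t_k\ge\Gamma_k$, and $t_k^*=\|F_{k+1}\|\|d_k\|/d_k^Tw_k$ otherwise. The parameter of [1] can be written as

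$$\beta_k=\frac{\|F_{k+1}\|^2}{d_k^Tw_k}\times\begin{cases}\Gamma_k(1-t_k^*),&F_{k+1}^Td_k>0,\\ 1,&F_{k+1}^Td_k\le0.\end{cases} \tag{4}$$

**Lemma 1.** *Let (2) hold and $F_{k+1}\neq0$. Then $\beta_k\ge0$ and $\|\beta_kd_k\|\le\|F_{k+1}\|/r$. Moreover, $\beta_k=0$ only if $F_{k+1}$ is a positive multiple of $d_k$.*

*Proof.* Since $\psi_k-x_k$ is a positive multiple of $d_k$, (2) gives $d_k^Tw_k\ge r\|F_{k+1}\|\|d_k\|$. In the first case of (4) we therefore have $0<\Gamma_k\le1/r$ and $0<t_k^*\le1$. The two inequalities follow. If $\beta_k=0$, then $F_{k+1}^Td_k>0$ and $t_k^*=t_k=1$, which is the equality case of the Cauchy–Schwarz inequality. □

The memory term is thus small in norm, but it can dominate an entry in which the residual vanishes. To isolate this effect, we compare three directions, all with $d_0=-F_0$.

- **MDYA** uses (3) and (4).
- **RES** uses the residual direction $d_k=-F_k$.
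- **CDYA** uses (3) and (4), but clips the $i$th entry of $\beta_kd_k$ to $[-|F_{k+1,i}|/r,\ |F_{k+1,i}|/r]$.

Clipping is related to Polyak's practice of restarting conjugate gradients when a bound is reached [16].

Set $\eta=0$ for RES and $\eta=1/r$ for the other two methods. All three satisfy

$$\|d_k+F_k\|\le\eta\|F_k\|. \tag{5}$$

RES and CDYA also satisfy

$$|d_{k,i}+F_{k,i}|\le\eta|F_{k,i}|,\qquad i=1,\dots,n. \tag{6}$$

The remaining steps are those of [1] with tolerance zero. The line search is that of [15].

**Algorithm 1**

**Data:** $x_0\in C$, $\vartheta>0$, $\rho,\delta\in(0,1)$, $\phi\in(0,2)$, $r>1$. Set $k=0$.

**Step 1:** Stop if $F_k=0$. Otherwise compute $d_k$.

**Step 2:** Let $\vartheta_k$ be the first of $\vartheta,\vartheta\rho,\vartheta\rho^2,\dots$ for which $\psi_k=x_k+\vartheta_kd_k$ and $s_k=x_k-\psi_k$ satisfy

$$F(\psi_k)^Ts_k\ge\delta\|F(\psi_k)\|\|s_k\|^2. \tag{7}$$

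**Step 3:** Stop at $\psi_k$ if $F(\psi_k)=0$. Otherwise set

$$x_{k+1}=\max\{0,\ x_k-\phi\zeta_kF(\psi_k)\},\qquad \zeta_k=\frac{F(\psi_k)^Ts_k}{\|F(\psi_k)\|^2}>0. \tag{8}$$

**Step 4:** Increase $k$ by one and return to Step 1.

## 3. Convergence results

**Assumption 1.** $F$ is continuous, satisfies (2), and has exactly one zero $x^*$, which lies in $C$.

The next lemma is standard [1, 2]. We include the argument so that it covers all three directions.

**Lemma 2.** *Under Assumption 1, $\|x_k-x^*\|$ is nonincreasing for each of the three methods. Each method either stops at $x^*$ or converges to it.*

*Proof.* By (5), $-F_k^Td_k\ge(1-\eta)\|F_k\|^2$, so Step 2 is finite. Monotonicity gives $F(\psi_k)^T(x_k-x^*)\ge F(\psi_k)^Ts_k$. Since projection is nonexpansive, (7) and (8) yield

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\phi(2-\phi)\delta^2\|s_k\|^4.$$

In an infinite run, $x_k$ and $d_k$ are therefore bounded and $s_k\to0$.

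Suppose that $\inf_k\|F_k\|>0$. Then $\vartheta_k\to0$. Failure of (7) at the last rejected point $\psi_k'$ gives $\limsup_k(-F(\psi_k')^Td_k)\le0$. Since $F(\psi_k')-F_k\to0$, this contradicts the descent inequality. Hence $x^*$ is a cluster point. The distances to $x^*$ are nonincreasing, so it is the limit. □

**Lemma 3.** *Let Assumption 1 hold, and consider a run of MDYA. Suppose that an index $i$ satisfies $F_i(x_0)>0$, $F_i(x_k)\ge0$ for all $k$, and $F_i(y)<0$ whenever $y_i<0$. Then, whenever $x_{k+1}$ is generated,*

$$x_{k,i}=0\quad\Longrightarrow\quad x_{k+1,i}>0.$$

*Proof.* We have $d_{0,i}<0$. If $d_{k,i}<0$, then $F_{k+1}$ is not a positive multiple of $d_k$, because $F_{k+1,i}\ge0$. Lemma 1 gives $\beta_k>0$, and hence $d_{k+1,i}<0$. Thus $d_{k,i}<0$ throughout the run.

If $x_{k,i}=0$, it follows that $\psi_{k,i}<0$ and $F_i(\psi_k)<0$. Now (8) gives $x_{k+1,i}>0$. □

The same proof applies to any direction (3) with positive parameters $\beta_k$.

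### 3.1. Finite termination at the vertex

**Assumption 2.** There are $0<\mu\le L$ such that $F_i(x)=h_i(x)x_i$ with $\mu\le h_i(x)\le L$ for all $i$ and all $x\in\mathbb R^n$.

Here $x^*=0$, and $F$ need not be differentiable. Write $a=\vartheta\mu$ and $b=\vartheta L$. Since $F\ge0$ on $C$ and $\beta_k\ge0$, all three methods have $d_k\le0$. Entries that vanish in $x_0$ vanish in every iterate.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\phi a\ge1$ and $b':=(1+\eta)b<1$. If $\delta L\|x_0\|\le a\mu(1-b')$, then RES and CDYA reach $0$ in at most $n$ iterations. For RES, neither the condition $\phi a\ge1$ nor the bound $n$ can be improved.*

*Proof.* Let $x=x_k\ne0$ and $s=-\vartheta d_k$. Both methods satisfy $F_k\le-d_k\le(1+\eta)F_k$, so $ax\le s\le b'x$. Hence $g=F(x-s)$ is nonnegative and has the same support as $x$. Also,

$$g^Ts\ge a\mu(1-b')\|x\|^2,\qquad \|g\|\|s\|^2\le L\|x\|^3.$$

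By Lemma 2, the first trial step satisfies (7). The point $z=x-\phi\zeta_kg$ then satisfies

$$g^Tz=g^T(x-\phi s)\le0.$$

So $z_i\le0$ for some $i$ in the support of $x$, while $z$ vanishes outside that support. The support therefore shrinks at every iteration.

If $\phi a<1$ and $a<1$, take $F(x)=\mu x$. RES gives $x_{k+1}=(1-\phi\vartheta_k\mu)x_k$ and never terminates from $x_0\neq0$.

For the bound $n$, fix $\phi>1$ and take $F_i(x)=\theta_ix_i/\vartheta$ with $\theta_i=1-\varepsilon^i$. Start from a small multiple of $(1,\dots,1)$. A step of RES multiplies $x_i$ by $\max\{0,1-\phi Z\theta_i(1-\theta_i)\}$, where

$$Z=\frac{\sum_l\theta_l^2(1-\theta_l)x_l^2}{\sum_l\theta_l^2(1-\theta_l)^2x_l^2}.$$

Suppose that the nonzero entries have indices $j,\dots,n$ and mutual ratios $1+O(\varepsilon)$. Then $Z=\varepsilon^{-j}(1+O(\varepsilon))$. Entry $j$ is removed, and the others are multiplied by $1+O(\varepsilon)$. For small $\varepsilon$, exactly $n$ iterations are needed. □

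For MDYA, suppose that $\phi a>1$ and $(1+1/r)b<1$. Define

$$c=\frac{1-b}{b},\qquad \kappa=\min\Big\{\frac{\phi a-1}{c},\ \phi a\Big\},\qquad T=\frac1{a(1-b-b/r)},$$

$$\gamma=b(\phi+bT),\qquad \Delta=\kappa c^2-\frac{\gamma}{r^2}.$$

Whenever $1/\phi<a\le b<1$, both $(1+1/r)b<1$ and $\Delta>0$ hold for all large $r$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\phi a>1$, $(1+1/r)b<1$ and $\Delta>0$. Let $0<\|x_0\|\le\Delta/(8\delta)$. Then MDYA either has $x_1=0$ or never terminates.*

*Proof.* Fix an iterate $x=x_k\ne0$. Put

$$f=\vartheta F(x),\qquad s=-\vartheta d_k=f+m,\qquad \psi=x-s,\qquad g=\vartheta F(\psi).$$

Then $m\ge0$, $\|m\|\le\|f\|/r$, $x\le f/a$ and $\psi\ge cf-m$. We first prove that

$$\tau\ge0\ \text{ and }\ \tau g\le x\quad\Longrightarrow\quad \phi g^Ts-\tau\|g\|^2\ge\Delta\|f\|^2. \tag{9}$$

Some index $j$ has $f_j>0$ and $m_j\le f_j/r$. For this index, $g_j\ge a(1-b-b/r)x_j$, so $\tau\le T$. We now estimate each term $g_i(\phi s_i-\tau g_i)$.

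**Case (1): $\psi_i\ge0$.** Here $g_i\ge a\psi_i\geq 0$, and

$$\phi s_i-\tau g_i\ge(\phi-1/a)f_i+\phi m_i\ge(\kappa/a)(cf_i+m_i).$$

The term is at least $\kappa\psi_i(cf_i+m_i)\ge\kappa(c^2f_i^2-m_i^2)$.

**Case (2): $\psi_i<0$.** Here $0<-g_i\le b(m_i-cf_i)$. Since $2Tbc\ge2/a>\phi$, we have

$$0\le\phi s_i-\tau g_i\le\phi(f_i+m_i)+Tb(m_i-cf_i)\le(\phi+Tb)(m_i+cf_i).$$

The term is at least $\gamma(c^2f_i^2-m_i^2)$.

As $\kappa\le\gamma$, every term is at least $\kappa c^2f_i^2-\gamma m_i^2$. Summation proves (9).

Taking $\tau=0$ in (9) gives $g^Ts\ge\Delta\|f\|^2/2$, so $g\neq0$. Furthermore, $\|s\|\le2\|f\|$. Since $a>1/2$ and $b/r<1-b$, we also have

$$\|g\|\le\|\psi\|\le(1-a+b/r)\|x\|\le\|x\|.$$

Thus $\delta\|g\|\|s\|^2\le4\delta\|x\|\|f\|^2\le g^Ts$. The first trial step is accepted, and the method does not stop in Step 3.

Next take $\tau=\phi g^Ts/\|g\|^2$, so that $x_{k+1}=\max\{0,x-\tau g\}$. The conclusion of (9) fails for this $\tau$. Hence $\tau g_i>x_i$ for some $i$. For this index, $x_i\ge\psi_i>0$, so $i$ belongs to the support of $x_0$. Also $x_{k+1,i}=0$.

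If $x_{k+1}\ne0$, Lemma 3 gives $x_{k+2,i}>0$. By induction, $x_1\neq0$ implies $x_k\ne0$ for all $k$. □

### 3.2. Identification of the support

We now consider

$$F(x)=\min\{x,\ Gx+q\},\qquad G=G^T. \tag{10}$$

Let $S=\{i:x_i^*>0\}$, and let $N$ be its complement.

**Assumption 3.** $F$ has the form (10), the sets $S$ and $N$ are nonempty, $(Gx^*+q)_N>0$, and the active block $H=G_{SS}$ is positive definite.

Near $x^*$ we then have

$$F(x)=A(x-x^*),\qquad A=\begin{pmatrix}H&G_{SN}\\0&I\end{pmatrix}. \tag{11}$$

By (5) and Lemma 2, once an iterate is close enough to $x^*$, (11) holds at all later iterates and trial points.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and fix any parameters in Algorithm 1. For every $x_0\in C$ close enough to $x^*$ and every $i\in N$, MDYA has the following properties. If $x_{0,i}=0$, the $i$th entry stays zero. If $x_{0,i}>0$, it is positive in at least one of every two consecutive iterates.*

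*Proof.* By (11), $F_i(y)=y_i$ at all iterates and trial points. If $x_{0,i}=0$, induction gives $x_{k,i}=d_{k,i}=\psi_{k,i}=0$. If $x_{0,i}>0$, Lemma 3 applies, because $F_i(y)\le y_i$ for every $y$. □

Without memory, the outcome depends on $\phi$. The eigenvalues of $A$ are $1$ and those of $H$. Let $\lambda$ and $\bar\lambda$ be the least and the greatest of them. Let $\Lambda$ be the greatest eigenvalue of $(A+A^T)/2$, so that $0<\lambda\le1\le\bar\lambda\le\Lambda$. For $\vartheta\Lambda<1$, define

$$\phi^*=\frac1\vartheta+\frac{1-\lambda}{1-\vartheta}=\frac{1-\vartheta\lambda}{\vartheta(1-\vartheta)}. \tag{12}$$

We shall use the notation

$$p(t)=t(1-\vartheta t),\qquad B=p(A),\qquad R=(I-\vartheta A)^{-1},$$

$$\tau(g)=\phi\vartheta\frac{g^TRg}{\|g\|^2},\qquad \bar\tau=\frac1{p(1)}=\frac1{1-\vartheta}.$$

**Lemma 4.** *Let Assumptions 1 and 3 hold, with $\vartheta\Lambda<1$. Then $\tau$ is bounded above and below by positive constants. If $e=x_k-x^*\ne0$ and $\eta$ are small enough, then $\vartheta_k=\vartheta$, and $z=x_k-\phi\zeta_kF(\psi_k)$ satisfies*

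$$\phi\zeta_k=\tau(Be)+O(\eta),\qquad z-x^*=(I-\tau(Be)B)e+O(\eta\|e\|),\qquad z_S>0.$$

*Proof.* The matrices $A$ and $B$ are invertible, and $RB=A$. By (5), the first trial point $x_k-s$ has

$$s=\vartheta Ae+O(\eta\|e\|),\qquad F(x_k-s)=Be+O(\eta\|e\|).$$

Also, $(Be)^TAe\ge(1-\vartheta\Lambda)\|Ae\|^2$. This shows that $\tau$ is positive, and its bounds follow by compactness of the unit sphere.

For small $\eta$, the same inequality bounds the left side of (7) below by a positive multiple of $\|e\|^2$. The right side is $O(\|e\|^3)$, so the trial is accepted. Substitution into (8) gives the two estimates. Finally, $z_S>0$ because $x_S^*>0$. □

For RES the error terms vanish. Near $x^*$, with $g_k=B(x_k-x^*)$, we obtain

$$x_{k+1,N}=\max\{0,\ 1-\tau(g_k)/\bar\tau\}\,x_{k,N}, \tag{13}$$

$$g_{k+1}=(I-\tau(g_k)B)g_k\qquad\text{if }\tau(g_k)<\bar\tau. \tag{14}$$

The question is thus whether $\tau(g_k)$ ever reaches $\bar\tau$. As in Akaike's analysis of steepest descent [17], we follow the direction of the residual and ignore its length. Note that

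$$Ag=tg,\ g\neq0\quad\Longrightarrow\quad\tau(g)=\frac{\phi\vartheta}{1-\vartheta t}, \tag{15}$$

and that $\phi>\phi^*$ is equivalent to $\phi\vartheta/(1-\vartheta\lambda)>\bar\tau$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $\vartheta\Lambda<1$ and $\phi\in(0,2)$.*

*(a) Let $\phi>\phi^*$. There are $r_0$, an integer $K$ and a neighbourhood $V$ of $x^*$ such that RES, and CDYA with $r\ge r_0$, satisfy*

$$x_k\in V\quad\Longrightarrow\quad x_{l,N}=0\ \text{ for every iterate with }l\ge k+K.$$

*Consequently, from every $x_0\in C$, these methods either stop at $x^*$ or have iterates with support exactly $S$ from some index on.*

*(b) Suppose that $1$ is not an eigenvalue of $H$. Let $\phi<\phi^*$ and $\phi\vartheta\notin\{1,1/\lambda\}$. Then every neighbourhood of $x^*$ contains a start from which RES runs forever with $x_k>0$ for all $k$.*

*(c) Suppose that $1$ is not an eigenvalue of $H$, that $\lambda<1$, and that $\vartheta(\lambda+\bar\lambda)<1$. Then, for every $\phi\in(0,2)$, every neighbourhood of $x^*$ contains a nonempty open set of such starts.*

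The coupling block $G_{SN}$ can make $\tau(g)$ much smaller than all the values in (15). Nevertheless, it does not appear in the threshold.

*Proof of (a).* Let $\Sigma=\{g:\|g\|=1,\ \tau(g)\le\bar\tau\}$. We first record two properties of this compact set.

First, if $g\ne0$ and $g_N=0$, then

$$\tau(g)=\phi\vartheta\,\frac{g_S^T(I-\vartheta H)^{-1}g_S}{\|g_S\|^2}\ge\frac{\phi\vartheta}{1-\vartheta\lambda}>\bar\tau. \tag{16}$$

Thus $g_N\neq0$ on $\Sigma$.

Second, $\Sigma$ contains no eigenvector of $B$. Indeed, $1-\vartheta\lambda<\phi\vartheta(1-\vartheta)<1/2$, so every eigenvalue $t$ of $A$ has $\vartheta t>1/2$. The eigenvalues of $B$ are the numbers $p(t)$. In the factorization

$$B-p(t)I=\big((1-\vartheta t)I-\vartheta A\big)(A-tI),$$

the first factor is invertible. Every eigenvector of $B$ is therefore an eigenvector of $A$, and (15) excludes it from $\Sigma$.

It follows that

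$$\Phi(g)=\frac{(I-\tau(g)B)g}{\|(I-\tau(g)B)g\|}$$

is defined and continuous on $\Sigma$.

*No infinite orbit of $\Phi$ stays in $\Sigma$.* Suppose that $g^0,g^1,\dots$ is such an orbit, and write $\tau_k=\tau(g^k)$. Before normalization, each step multiplies the $N$-block by $1-\tau_k/\bar\tau\ge0$. This block never vanishes. Hence $\tau_k<\bar\tau$, and all $g_N^k$ are positive multiples of one unit vector $u$. The vectors $y^k=g^k/\|g_N^k\|$ lie in

$$E=\{y:\ y_N=u,\ \ \phi\vartheta\,y^TRy-\bar\tau\|y\|^2\le0\}.$$

By (16), the quadratic function defining $E$ is strictly convex in $y_S$. So $E$ is compact and convex. Moreover,

$$y^{k+1}=y^k-\omega_k(B-p(1)I)y^k,\qquad \omega_k=\frac{\tau_k}{1-\tau_kp(1)}\ge\min\tau>0.$$

The averages $\bar y^{\,j}=\sum_{k<j}\omega_ky^k/\sum_{k<j}\omega_k$ belong to $E$. Summing the recursion gives

$$(B-p(1)I)\bar y^{\,j}=\frac{y^0-y^j}{\sum_{k<j}\omega_k}\longrightarrow0.$$

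A cluster point of these averages is an eigenvector of $B$ in $E$. After normalization it lies in $\Sigma$, which is impossible.

*Passage to the algorithms.* Near $x^*$, (6) and (11) show that $x_{k,N}=0$ implies $d_{k,N}=0$ and $x_{k+1,N}=0$. Suppose that no $r_0$, $K$ and $V$ have the stated property. Then for each $j$ there is a run with $\eta\le1/j$ that has $j+1$ consecutive iterates within $1/j$ of $x^*$, all with nonzero $N$-block. Denote their errors by $e^{j,0},\dots,e^{j,j}$. Along a diagonal subsequence, $Be^{j,k}/\|Be^{j,k}\|$ converges to a unit vector $g^k$ for every $k$.

Consider one step $x\mapsto x^+$ between these iterates, with $j$ large. By (6) and Lemma 4, every $i\in N$ satisfies

$$(1-\vartheta-\vartheta\eta)x_i\le F_i(\psi)\le(1-\vartheta+\vartheta\eta)x_i.$$

Since $x_N^+\ne0$, we must have $\phi\zeta(1-\vartheta-\vartheta\eta)<1$. In the limit, Lemma 4 gives $g^k\in\Sigma$.

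The same inequalities give $x_i-\phi\zeta F_i(\psi)\ge-2\vartheta\eta\phi\zeta x_i$ for $i\in N$. The projection in (8) therefore moves the point by only $O(\eta\|x-x^*\|)$. Hence

$$e^{j,k+1}=(I-\tau(Be^{j,k})B)e^{j,k}+O(\|e^{j,k}\|/j).$$

Because $(I-\tau(g^k)B)g^k\ne0$, we may multiply by $B$, normalize and pass to the limit. This gives $g^{k+1}=\Phi(g^k)$ for all $k$, which is an infinite orbit in $\Sigma$. The contradiction proves the first assertion. The second follows from Lemma 2.

*Proof of (b).* Fix a positive vector $u$ indexed by $N$, and put $v=((I-H)^{-1}G_{SN}u,\ u)$. Then $Av=v$.

It suffices to find an infinite orbit of (14) with $g_{0,N}>0$ and $\tau(g_k)<\bar\tau$ throughout. Indeed, for small $\varepsilon>0$, the run from $x^*+\varepsilon B^{-1}g_0$ then stays positive by (13) and Lemma 2.

If $\phi\vartheta<1$, take $g_0=v$ and use (15).

Now let $\phi\vartheta>1$. Since $\phi<\phi^*$, we have $\lambda<1$. Choose an eigenvector $v'$ of $A$ for $\lambda$. It has $v'_N=0$. Write $\tau_\xi=\tau(v+\xi v')$. By (15),

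$$\tau_0>\bar\tau,\qquad \lim_{|\xi|\to\infty}\tau_\xi=\tau_\infty:=\frac{\phi\vartheta}{1-\vartheta\lambda}<\bar\tau.$$

The inequality $\tau_\xi<\bar\tau$ is quadratic in $\xi$. It therefore holds exactly on two half-lines $I_-=(-\infty,\xi_-)$ and $I_+=(\xi_+,\infty)$, where $\xi_-<0<\xi_+$. On these half-lines, (14) maps $v+\xi v'$ to a positive multiple of $v+\chi(\xi)v'$, where

$$\chi(\xi)=\nu(\xi)\xi,\qquad \nu(\xi)=\frac{1-\tau_\xi p(\lambda)}{1-\tau_\xi p(1)}.$$

We need an orbit of $\chi$ that stays in $I_-\cup I_+$. If $p(\lambda)\le p(1)$, then $\nu\ge1$ and $I_+$ is invariant.

Suppose instead that $p(\lambda)>p(1)$. Then $\chi(\xi)\to-\infty$ as $\xi\downarrow\xi_+$, and $\chi(\xi)\to+\infty$ as $\xi\uparrow\xi_-$. At infinity, $\nu$ tends to

$$\nu_\infty=\frac{1-\phi\vartheta\lambda}{1-\tau_\infty p(1)}\ne0.$$

**Case (1): $\nu_\infty>0$.** There is a first point $\alpha\in I_+$ with $\chi(\alpha)=\xi_-$, and $\chi$ maps $(\xi_+,\alpha)$ into $I_-$. On this interval $\chi\circ\chi$ is continuous. It tends to $-\infty$ at the left end and to $+\infty$ at the right end. It therefore has a fixed point, which gives a two-cycle in $I_-\cup I_+$.

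**Case (2): $\nu_\infty<0$.** Let $(\alpha,\infty)$ be the largest half-line in $I_+$ that $\chi$ maps into $I_-$. As $\xi\downarrow\alpha$, the value $\chi(\xi)$ tends to $\xi_-$ if $\alpha>\xi_+$, and to $-\infty$ if $\alpha=\xi_+$. In both cases $\chi(\chi(\xi))\to+\infty$. So either $\chi\circ\chi$ has a fixed point in $(\alpha,\infty)$, or $\chi(\chi(\xi))>\xi$ throughout this half-line. In the latter case the half-line is invariant under $\chi\circ\chi$. Either alternative gives the required orbit.

*Proof of (c).* The matrix $A$ is diagonalizable, and $\theta=\vartheta\lambda<1/2$. Put $\tau_\infty=\phi\vartheta/(1-\theta)$. Since $\phi\vartheta(1-\vartheta)<1/2<1-\theta$, we have $\tau_\infty<\bar\tau$.

Every eigenvalue $t\ne\lambda$ of $A$ satisfies

$$p(t)-p(\lambda)=(t-\lambda)(1-\vartheta(t+\lambda))>0,$$

$$\tau_\infty(p(t)+p(\lambda))\le\frac{\phi}{4(1-\theta)}+\phi\theta<\phi<2.$$

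Hence, for all $\tau$ near $\tau_\infty$,

$$\tau<\bar\tau,\qquad |1-\tau p(t)|<1-\tau p(\lambda)\quad(t\ne\lambda). \tag{17}$$

Let $g_{(t)}$ denote the component of $g$ in the eigenspace of $t$. Consider the open cone on which $\|g_{(t)}\|<\varepsilon\|g_{(\lambda)}\|$ for all $t\neq\lambda$. For small $\varepsilon$, $\tau(g)$ satisfies (17) on this cone, so the cone is invariant under (14). With $v$ and $v'$ as in (b), it contains $v+\xi v'$ for large $\xi$. Its intersection with $\{g_N>0\}$ is thus open and nonempty. The small elements $g$ of this intersection give the required starts $x^*+B^{-1}g$. □

## 4. Applications and discussion

The statements in this section follow from Section 3 and direct calculation. No new numerical experiments are reported.

### 4.1. Constrained nonlinear equations

Examples 1 and 4 of [1] are $F_i(x)=2x_i-\sin|x_i|$ and $F_i(x)=3x_i-\sin x_i$. Both satisfy Assumptions 1 and 2. For all parameter values, Lemma 3 shows that an entry removed by the projection returns at the next iteration, unless the method has stopped. Moreover, $F_{k+1}\ge0\ge d_k$. The first branch of (4), which contains the singular-value parameter, is therefore never used on these problems.

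The conditions of Theorem 2 are more restrictive. We do not claim that they cover the tabulated runs, whose initial step is not reported. The following example does use the reported values $\phi=1.97$, $r=5.5$ and $\delta=0.001$.

**Example 1.** Let $n=2$, $F_i(x)=\max\{x_i,2x_i-1\}$, $\vartheta=0.6$ and $x_0=(1,2)$. All three methods have

$$\psi_0=(0.4,\,0.2),\qquad \zeta_0=3,\qquad x_1=(0,\,0.818).$$

For $k\ge1$ we have $\|x_k\|<1$ and $d_k\le0$, so $F$ acts as the identity at all further iterates and trial points. The estimates in the proofs of Theorems 1 and 2 thus apply with $a=b=0.6$. RES and CDYA give $x_2=0$.

For MDYA, $\kappa c^2>0.1213$ and $\gamma=3.2445$, so $\Delta>0.014>8\delta$. Lemma 3 gives $x_2\ne0$, and the induction in Theorem 2 then shows that MDYA never terminates. By continuity of the first step, these conclusions hold for all starts near $(1,2)$.

### 4.2. Sparse signal reconstruction

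Let $\mathcal M\in\mathbb R^{m\times\ell}$ and $\varpi>0$, and consider

$$\min_z\ \tfrac12\|\mathcal Mz-h\|^2+\varpi\|z\|_1.$$

Following [18, 19], write $z=u-w$ with $x=(u,w)\ge0$. The optimality conditions become (1) with the map (10), where

$$G=\begin{pmatrix}\mathcal M^T\mathcal M&-\mathcal M^T\mathcal M\\-\mathcal M^T\mathcal M&\mathcal M^T\mathcal M\end{pmatrix},\qquad q=\varpi\mathbf 1+\begin{pmatrix}-\mathcal M^Th\\ \mathcal M^Th\end{pmatrix}.$$

**Corollary 1.** *Let $\|\mathcal M\|\le1$. Let $z^*$ be a minimizer with support $J\neq\emptyset$. Suppose that $\mathcal M_J$ has full column rank, with least singular value $\sigma$, and that $|\mathcal M_j^T(\mathcal Mz^*-h)|<\varpi$ for $j\notin J$. Write $z_k=u_k-w_k$.*

*(i) Start MDYA from the positive and negative parts of a signal $z_0$ close enough to $z^*$. Every nonzero entry of $z_0$ outside $J$ is nonzero in at least one of every two consecutive signals $z_k$.*

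*(ii) Let $\vartheta<2/3$ and $1/\vartheta+(1-\sigma^2)/(1-\vartheta)<\phi<2$. From every start, RES either stops at the solution or has $\operatorname{supp}z_k=J$ for all large $k$. The same holds for CDYA with large $r$. These parameter conditions can be met only if $\sigma^2>2\sqrt2-2$.*

*(iii) Let $\vartheta<2/3$, $m\le\ell/2$ and $\|\mathcal M_J\|<1$, and let the columns of $\mathcal M$ have equal norms. For every $\phi\in(0,2)$, RES has a nonempty open set of starts for which no $z_k$ has a zero entry.*

*Proof.* Since $0\preceq G\preceq2I$, the map $x-F(x)=\max\{0,(I-G)x-q\}$ is nonexpansive. Hence $F$ is monotone.

Let $x^*$ consist of the positive and negative parts of $z^*$. Assumption 3 holds, and $H$ equals $\mathcal M_J^T\mathcal M_J$ up to conjugation by a diagonal sign matrix. Thus $\lambda=\sigma^2$ and $\bar\lambda=1$. The zero $x^*$ is isolated by (11). The zeros of a continuous monotone map on $\mathbb R^n$ form a convex set, so Assumption 1 holds.

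Furthermore,

$$G_{SN}G_{SN}^T=(G^2)_{SS}-H^2\preceq2H-H^2\preceq I.$$

It follows that $\Lambda\le3/2$, so $\vartheta<2/3$ implies $\vartheta\Lambda<1$.

Part (i) follows from Theorem 3, because one entry of each pair $(u_j,w_j)$ with $j\notin J$ stays zero.

Part (ii) follows from Theorem 4(a). For its last assertion, the Cauchy–Schwarz inequality gives $\phi^*\ge(1+\sqrt{1-\sigma^2})^2$. This is less than 2 only if $\sigma^2>2\sqrt2-2$.

In part (iii), $\sigma^2\le\|\mathcal M\|_F^2/\ell\le m/\ell\le1/2$, so Theorem 4(c) applies. Remove from its open set the starts with $u_j=w_j$ for some $j\notin J$. By (13), the remaining differences $u_j-w_j$ are only multiplied by positive factors. The entries in $J$ stay nonzero because the iterates remain near $x^*$. □

These results concern the iterates, and they have a simple practical consequence. By (11), the vector $x_k-F(x_k)$ has support exactly $S$ whenever $x_k$ is close enough to $x^*$. This is the shrinkage mechanism of [13]. An implementation that needs a sparse output should therefore return this vector, which costs no further evaluation of $F$.

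## 5. Conclusion

Over-relaxation can give a hyperplane projection method finite termination and finite support identification, although the usual nondegeneracy condition for the constraint $x\in C$ fails. For nondegenerate monotone min-map equations with $\vartheta\Lambda<1$, the residual direction identifies the support above the threshold (12). Theorem 4(b) shows, under its stated exclusions, that the threshold is sharp for each problem.

The memory term of MDYA can destroy both properties. Entrywise clipping restores them under the conditions of Theorems 1 and 4(a). We have not settled identification at $\phi=\phi^*$, the exceptional cases of Theorem 4(b) that part (c) does not cover, or initial steps with $\vartheta\Lambda\ge1$.
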